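\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newcommand{\R}{\mathbb R}
\newcommand{\e}{\epsilon}
\newcommand{\Pd}{\mathcal P_d}
\newcommand{\A}{\mathcal A}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}

\title[Prony varieties above the resolution threshold]{Global geometry of error amplification in the Prony system above the resolution threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the recovery of a spike train $F=\sum_{j=1}^d a_j\delta(x-x_j)$ from its first $2d$ moments, each known up to an error $\e$, when the nodes form a cluster of size $h\ll1$. Akinshin, Goldman and Yomdin proved that, after the cluster is rescaled to unit size, all possible reconstructions lie within $O(\e h^{-q})$ of the Prony variety $S_q$, on which the moments of orders $0,\dots,q$ are exact. Their theorem requires $\e\lesssim h^{2d-1}$.

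We prove the same estimate, and a matching lower bound, for $\e\lesssim h^{q}$, for every positive signal and for almost every signed one. In this range the reconstructed nodes may collide or escape to infinity, and the amplitudes may be unbounded. The estimate is uniform over all such reconstructions, and it extends to several clusters.

Finally, we show that the range $h^q$ is optimal for each $q\ge2$, and that for certain exceptional signals the range $h^{2d-1}$ cannot be enlarged.
\end{abstract}

\maketitle

\section{Introduction}

When $d$ spikes are packed into an interval of size $h\ll1$, noise of order $h^{2d-1}$ in their moments is enough to hide the individual nodes and amplitudes. Below this threshold, Akinshin, Goldman and Yomdin \cite{AGY} found that the possible reconstructions concentrate along a chain of algebraic varieties, the Prony varieties. They left larger noise untreated, because the reconstructions then reach the singularities of the Prony system.

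Our purpose is to show that their description survives above the threshold. Each Prony variety has a threshold of its own, and it governs the whole set of reconstructions until that threshold is reached.

\subsection{Setting of the problem}

A \emph{signal with $n$ nodes} is a point $H=(a,x)\in\R^n\times\R^n$, viewed as the spike train $\sum_j a_j\delta(x-x_j)$. For a polynomial $f$ we write
\[
\la H,f\ra=\sum_j a_jf(x_j),\qquad m_k(H)=\la H,x^k\ra,\qquad PM_q(H)=(m_0(H),\dots,m_q(H)).
\]
Distances between signals, and between moment vectors, are taken in the maximum norm $\|\cdot\|$. We fix $d\ge2$ and let $\Pd$ be the set of signals with $d$ nodes $x_1<\dots<x_d$ and nonzero amplitudes. The following two objects are those of \cite{AGY}.

\begin{definition}
The \emph{error set} of $F\in\Pd$ is
\[
E_\e(F)=\{F'\in\Pd:\ |m_k(F')-m_k(F)|\le\e,\ k=0,\dots,2d-1\}.
\]
For $0\le q\le 2d-1$ and $\mu\in\R^{q+1}$, the \emph{Prony variety} $S_q(\mu)\subset\R^d\times\R^d$ is given by $PM_q(H)=\mu$. We abbreviate $S_q(PM_q(G))$ to $S_q(G)$, and write $S_q^n$ for the variety given by the same equations in $\R^n\times\R^n$.
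\end{definition}

Our hypothesis on the signal involves only its first $q+1$ moments. For $\mu\in\R^{q+1}$ let $L_\mu$ be the linear functional on polynomials of degree at most $q$ with $L_\mu(x^k)=\mu_k$.

\begin{definition}\label{def:deg}
The set $\Sigma_q\subset\R^{q+1}$ consists of those $\mu$ for which there is a nonzero real polynomial $w$ of degree at most $q$, possibly constant, with no non-real roots, such that
\begin{equation}\label{eq:deg}
L_\mu(w)=0,\qquad L_\mu\Big(\frac{w}{x-z}\Big)=0\quad\text{for every root $z$ of $w$.}
\end{equation}
We put $\gamma_q(H)=\dist(PM_q(H),\Sigma_q)$, and call $H$ \emph{$q$-nondegenerate} if $\gamma_q(H)>0$.
\end{definition}

For example, $\Sigma_1=\{\mu_0=0\}$ and $\Sigma_2=\{\mu_0(\mu_0\mu_2-\mu_1^2)=0\}$. All signals in $\Pd$ with positive amplitudes, and almost all other signals in $\Pd$, are $q$-nondegenerate for every $q\le 2d-1$ (Proposition \ref{prop:generic}).

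\subsection{Normalization}

Let $\Psi_{\kappa,h}$ be the map that keeps the amplitudes and replaces each node $x_j$ by $(x_j-\kappa)/h$. For $F\in\Pd$ put $h=(x_d-x_1)/2$ and $\kappa=(x_1+x_d)/2$. As in \cite{AGY}, $G=\Psi_{\kappa,h}(F)$ is the \emph{model signal} of $F$, and $\bar E_\e(F)=\Psi_{\kappa,h}(E_\e(F))$. Set
\[
h'=\frac{h}{1+|\kappa|},\qquad \e'=\frac{\e}{(1+|\kappa|)^{2d-1}},
\]
\[
\Pi_{\e,\alpha}(G)=\{H\in\R^d\times\R^d:\ |m_k(H)-m_k(G)|\le\e\alpha^k,\ k=0,\dots,2d-1\}.
\]
The binomial formula gives, for every $\e>0$ (see \cite[Theorem 5.2]{AGY}),
\begin{equation}\label{eq:box}
\Pi_{\e',1/h}(G)\cap\Pd\ \subset\ \bar E_\e(F)\ \subset\ \Pi_{\e,1/h'}(G).
\end{equation}
The quantity we estimate is the width of the error set around a Prony variety,
\[
\Delta_q(F,\e)=\sup_{G'\in\bar E_\e(F)}\dist(G',S_q(G)).
\]

\subsection{Sketch of the main results}

A cluster is called regular in \cite{AGY} if the nodes of $G$ are $\eta$-separated and $m\le|a_j|\le M$. For such clusters the main result of that paper \cite[Theorems 5.1 and 5.2]{AGY} gives
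\[
\Delta_q(F,\e)\le C\e\,h'^{-q}\qquad\text{for }\e\le R\,h'^{\,2d-1},
\]
with $C,R$ depending on $d,\eta,m,M$. Our results are as follows.

\begin{enumerate}[leftmargin=*]
\item \emph{If $G$ is $q$-nondegenerate, then (Theorems \ref{thm:main} and \ref{thm:lower})
\[
c\,\e'h^{-q}\le\Delta_q(F,\e)\le C\e\,h'^{-q}\qquad\text{for }\e\le R\,h'^{\,q}.
\]
The constants depend only on $d$, an upper bound for $\sum|a_j|$, and a lower bound for $\gamma_q(G)$. In particular they are uniform over positive regular clusters.} The admissible noise thus grows by a factor of order $h^{-(2d-1-q)}$, and its exponent no longer depends on the number of nodes.

\item \emph{The upper bound holds for several separated clusters, of unrelated sizes, with a product of Prony varieties in place of $S_q$ (Theorem \ref{thm:several}).}

\item \emph{The range is optimal. For each $2\le q\le2d-1$ there is a nonempty open set of signals for which $\Delta_q(F,\e)=\infty$ as soon as $\e$ exceeds a constant times $h^q$. For even $q$ it contains all positive signals (Theorem \ref{thm:sharp}).}

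\item \emph{Some signals must be excluded. For each $d\ge3$ there are regular clusters for which $\Delta_{2d-2}(F,\e)=\infty$ as soon as $\e$ exceeds a constant times $h^{2d-1}$ (Theorem \ref{thm:sharp}).}
\end{enumerate}

\begin{remark}
Our constants come from a compactness argument and, unlike those of \cite{AGY}, are not computed. We do not claim that the upper bound fails for every degenerate signal.
\end{remark}

\subsection{Organization of the text}

Section \ref{sec:related} compares our results with earlier work. Section \ref{sec:inv} contains the inversion theorem for $PM_q$ on which the estimates rest. The upper bounds are proved in Section \ref{sec:geom}, and their sharpness in Section \ref{sec:worst}. Two lemmas on polynomials are proved in the appendices.

\section{Related work and discussion}\label{sec:related}

\subsection{Prony varieties and larger noise}

Besides \cite{AGY}, the closest work is that of Batenkov, Goldman, Salman and Yomdin \cite{BGSY}. Their Theorem 3.4 gives the bound $O(\e h^{-q})$ for any $\e$, but only for the part of $\bar E_\e(F)$ in a small ball about $G$, where the $2d$ moments are coordinates. Their Theorem 3.2 states that for $\e=Ah^{q+1}$ and $h\to0$ the error set converges to a part of $S_q(G)$, and they pose the accuracy of this global approximation as an open question. By our results, for $q$-nondegenerate $G$ the width $\Delta_q$ is then exactly of order $h$, whereas for degenerate $G$ it can be infinite. Collisions and escapes of nodes along Prony curves are analyzed in \cite{GSY}.

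\subsection{Accuracy of nodes and amplitudes}

The worst case error bounds of \cite{AGY} have been extended considerably. Minimax rates for Fourier data with one cluster and additional isolated nodes were found in \cite{BGY}. For several clusters see \cite{KDB} on Prony's method and \cite{HL} on ESPRIT. For probability measures, Wasserstein bounds without any separation are given in \cite{WY}. These results bound the distance from a reconstruction to the signal itself. We bound the much smaller distance to $S_q$, at noise levels where the distance to $G$ may be unbounded. A product structure of the error set for several clusters was proposed, without a formal statement or proof, in \cite[Section 2.3]{AGY}. Our Lemma \ref{lem:split} is a version of the independence of clusters suggested there; compare also \cite{BDGY}.

\subsection{The method}

Lifting paths by means of a lower bound on the differential that is uniform at infinity is a standard device for nonproper maps; see Rabier \cite{Rab} and Kurdyka, Orro and Simon \cite{KOS}. The new ingredient is the bound itself, Proposition \ref{prop:dual}, which is uniform through collisions of any multiplicity. For $\deg w=k\ge2$, condition \eqref{eq:deg} says that the multilinear form $L_\mu(\ell_1\cdots\ell_k)$, $\deg\ell_i\le1$, has a real singular point. Its complex counterpart is the vanishing of the hyperdeterminant of a binary form, studied by Oeding \cite{Oed}; see also Lee and Sturmfels \cite{LS}. We shall not need that theory.

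\section{The truncated Prony mapping and its inversion}\label{sec:inv}

For a polynomial $p=\sum p_kx^k$ and $t\ge1$ we write $\|p\|_t=\sum|p_k|t^k$.

\subsection{Nondegenerate signals}

\begin{proposition}\label{prop:generic}
Let $0\le q\le2d-1$ and $r=\lfloor q/2\rfloor$.
\begin{enumerate}[leftmargin=*]
\item The $q$-nondegenerate signals form an open subset of full measure in $\Pd$, invariant under all the maps $\Psi_{\kappa,h}$.
\item If $G\in\Pd$ has $\eta$-separated nodes in $[-1,1]$ and amplitudes $a_j\ge m>0$, then $\gamma_q(G)\ge m(r+1)^{-2}(\eta/2)^{2r}$.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) Normalize $w$ in \eqref{eq:deg} by $\|w\|_1=1$. Each root of a limit of such polynomials is a limit of their roots, so $\Sigma_q$ is closed. A constant $w$ gives the hyperplane $\mu_0=0$. For $w=\prod_{i=1}^k(x-z_i)$ we have $L_\mu(w)=\mu_k+\Phi(z_1,\dots,z_k)$, where the polynomial $\Phi$ depends only on $\mu_0,\dots,\mu_{k-1}$. Condition \eqref{eq:deg} says that $-\mu_k$ is a critical value of $\Phi$. By the theorems of Sard and Fubini, $\Sigma_q$ has measure zero. So does its preimage in $\Pd$, because $PM_q$ is a submersion there: a nonzero polynomial of degree at most $q$ cannot have $d$ double roots. Finally, \eqref{eq:deg} is invariant under affine changes of $x$.

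(2) Let $\mu$ and $w$ satisfy \eqref{eq:deg}, and let $g$ be the product of $x-z$ over the distinct roots of $w$ of odd multiplicity. Either $g=1$ or $1/g$ is a linear combination of the fractions $1/(x-z)$. Hence $L_\mu(w/g)=0$. Now $w/g$ is a constant multiple of $W^2$, with $W$ real, $\deg W\le r$ and $\|W\|_1=1$. Therefore $\la G,W^2\ra\le\|PM_q(G)-\mu\|$. Lagrange interpolation at $r+1$ nodes gives $1\le(r+1)(2/\eta)^r\max_j|W(x_j)|$, and the claim follows.
\end{proof}

\subsection{A uniform inversion theorem}

Fix integers $N\ge1$ and $0\le q\le N$. For $\alpha\ge1$ and $K,M,\gamma>0$, let $\A_\alpha(K,M,\gamma)$ be the class of signals $H=(a,x)$, with any number of nodes, such that
\begin{equation}\label{eq:class}
|x_j|\le K\alpha,\qquad |m_k(H)|\le M\max(1,\alpha^{k-q})\ \ (0\le k\le N),\qquad \gamma_q(H)\ge\gamma .
\end{equation}
Nothing is assumed about the size of the amplitudes or the gaps between the nodes. Since $0\in\Sigma_q$, such a signal has at least one node.

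\begin{theo}\label{thm:inv}
There are $R_0>0$ and $C_0\ge1$, depending only on $N,K,M,\gamma$, with the following property. Let $\alpha\ge1$, $H\in\A_\alpha(K,M,\gamma)$, $0<\sigma\le R_0$, and let $v\in\R^{q+1}$ satisfy $|v_k|\le\sigma\alpha^{k-q}$. Then there is a signal $H'$ with the same number of nodes such that
\[
PM_q(H')=PM_q(H)+v,\qquad \|H'-H\|\le C_0\sigma,
\]
and $|m_k(H')-m_k(H)|\le C_0\sigma\alpha^{k-q}$ for $0\le k\le N$.
\end{theo}

We first prove an infinitesimal version, in dual form. Split a polynomial as $p=p^-+p^+$, where $p^-$ collects the terms of degree at most $q$. Put
\[
J_H(p)=\sum_j\big(|p(x_j)|+|a_jp'(x_j)|\big).
\]
This is the $\ell^1$ norm of the gradient of $H\mapsto\la H,p\ra$.

\begin{proposition}\label{prop:dual}
There is $B_1=B_1(N,K,M,\gamma)\ge1$ such that, for all $\alpha\ge1$, all $H\in\A_\alpha(K,M,\gamma)$ and all real polynomials $p$ of degree at most $N$,
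\begin{equation}\label{eq:dual}
\alpha^{-q}\|p^-\|_\alpha\le B_1\big(J_H(p)+\alpha^{-q}\|p^+\|_\alpha\big).
\end{equation}
\end{proposition}

The amplitudes are unbounded, so smallness of a polynomial $f$ at the nodes says nothing about $\la H,f\ra$. The next lemma, proved in Appendix \ref{app:div}, overcomes this. It writes suitable factors of $p$ as a bounded multiple of $p'$ plus a polynomial with small coefficients.

\begin{lemma}\label{lem:div}
Let $f,g$ be complex polynomials such that $p=fg$ is nonconstant, of degree at most $N$. Let $b>0$, $0<\rho\le 1/(16N)$, and let $X\subset\R$ be a finite set, each point of which is within $\rho$ of a root of $p$. Suppose that $|g(\zeta)|\ge b\rho$ whenever $|\operatorname{Im}\zeta|\le8N\rho$ and $\zeta$ is at distance at least $\rho$ from all roots of $p$. Then there is a polynomial $e$ of degree at most $N$ such that
\[
|f(x)-e(x)|\le B_2|p'(x)|\quad(x\in X),\qquad \|e\|_t\le B_2\,\rho\,\|p\|_t\quad(t\ge1),
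\]
where $B_2$ depends only on $N$ and $b$.
\end{lemma}

\begin{proof}[Proof of Proposition \ref{prop:dual}]
Suppose the proposition fails for some $q$. Then there is a sequence of triples $(\alpha,H,p)$, whose index we suppress, with
\begin{equation}\label{eq:seq}
\alpha^{-q}\|p^-\|_\alpha=1,\qquad J_H(p)\to0,\qquad \alpha^{-q}\|p^+\|_\alpha\to0.
\end{equation}
We pass to subsequences freely. In particular $PM_q(H)\to\mu$, with $\dist(\mu,\Sigma_q)\ge\gamma$. We shall show that $\mu\in\Sigma_q$.

\smallskip
\emph{Step 1: the nodes approach the roots of $p$.}
By \eqref{eq:seq}, the polynomials $P(y)=\alpha^{-q}p(\alpha y)$ converge to a nonzero polynomial of some degree $s\le q$. By Hurwitz's theorem $P(y)=V(y)\prod_{i=1}^s(y-\zeta_i)$, where the $\zeta_i$ converge and $V$ converges coefficientwise to a nonzero constant. So there is $c>0$ such that eventually
\[
|p(x)|\ge c\,\alpha^{q-s}\prod_{i=1}^s|x-\alpha\zeta_i|\ge c\prod_{i=1}^s|x-\alpha\zeta_i|\qquad\text{for }|x|\le K\alpha .
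\]
Since $\max_j|p(x_j)|\to0$, we get $s\ge1$, and there are positive numbers $\rho\to0$ such that every node of $H$ is within $\rho$ of a root of $p$.

\smallskip
\emph{Step 2: a second normalization.}
As $\alpha\ge1$, we have $\|p\|_1\ge\alpha^{-q}\|p^-\|_\alpha=1$. Replace $p$ by $p/\|p\|_1$. The roots do not change, the two limits in \eqref{eq:seq} persist, and eventually
\begin{equation}\label{eq:norm}
\|p\|_1=1,\qquad \alpha^{-q}\|p\|_\alpha\le2 .
\end{equation}
Since $\|p^+\|_1\le\alpha^{-q}\|p^+\|_\alpha\to0$, the polynomials $p$ converge to a nonzero real polynomial $p_\infty$ of degree at most $q$. Let $w$ be obtained from $p_\infty$ by removing all factors $x-z$ with $z\notin\R$. Let $f_\infty$ be either $w$, or $w/(x-z)$ for a root $z$ of $w$. It suffices to prove that $L_\mu(f_\infty)=0$.

We have $p_\infty=f_\infty g_\infty$, where $g_\infty$ is monic and has at most one real root, counted with multiplicity. By Hurwitz's theorem $p$ has a monic complex divisor $g$ of the same degree as $g_\infty$, with $g\to g_\infty$. Put $f=p/g$. If $z$ is a root of $p$, the $k$-th coefficient of $p/(x-z)$ is $\sum_{l>k}p_lz^{l-k-1}$. Applying this formula successively to the roots of $g$, which converge, we find
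\begin{equation}\label{eq:f}
f\to f_\infty,\qquad \alpha^{-q}\|f^+\|_\alpha=O\big(\alpha^{-q}\|p^+\|_\alpha\big)\to0.
\end{equation}

\smallskip
\emph{Step 3: passage to the limit.}
In the strip $|\operatorname{Im}\zeta|\le8N\rho$ all linear factors of $g$, with at most one exception, are eventually bounded away from zero. The exceptional factor has modulus at least the distance from $\zeta$ to the roots of $p$. Thus Lemma \ref{lem:div} applies, with a fixed $b$ and with $X$ the set of nodes of $H$. With the resulting polynomial $e$, write
\[
\la H,f^-\ra=\la H,f-e\ra+\la H,e\ra-\la H,f^+\ra .
\]
By the lemma, \eqref{eq:class} and \eqref{eq:norm},
\begin{align*}
|\la H,f-e\ra|&\le B_2\sum_j|a_jp'(x_j)|\le B_2J_H(p),\\
|\la H,e\ra|&\le M\big(\|e\|_1+\alpha^{-q}\|e\|_\alpha\big)\le3MB_2\rho,\\
|\la H,f^+\ra|&\le M\alpha^{-q}\|f^+\|_\alpha .
\end{align*}
All three bounds tend to zero. On the other hand $\la H,f^-\ra\to L_\mu(f_\infty)$, by \eqref{eq:f}. Hence $w$ satisfies \eqref{eq:deg} and $\mu\in\Sigma_q$, a contradiction.
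\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:inv}]
Let $H$ have $n$ nodes. Let $\Omega\subset\R^n\times\R^n$ be the open set on which \eqref{eq:class} holds strictly with the parameters $(2K,2M,\gamma/2)$, and let $B_1$ be the corresponding constant. At a point $(a,x)\in\Omega$ consider the linear map
\[
\iota:\ p\mapsto\Big((p(x_j))_j,\ (a_jp'(x_j))_j,\ (\alpha^{k-q}p_k)_{q<k\le N}\Big).
\]
By \eqref{eq:dual}, $|\sum_{k\le q}v_kp_k|\le B_1\sigma\|\iota p\|_{\ell^1}$. The Hahn--Banach theorem gives real numbers $\dot a_j,\dot x_j,c_k$ of modulus at most $B_1\sigma$ such that, for all $p$ of degree at most $N$,
\[
\sum_{k\le q}v_kp_k=\sum_j\big(\dot a_jp(x_j)+\dot x_ja_jp'(x_j)\big)+\sum_{k>q}c_k\alpha^{k-q}p_k .
\]
Taking $p=x^k$, we see that the tangent vector $\xi=(\dot a,\dot x)$ satisfies
\begin{equation}\label{eq:field}
dm_k(\xi)=v_k\ \ (k\le q),\qquad \|\xi\|\le B_1\sigma,\qquad |dm_k(\xi)|\le B_1\sigma\alpha^{k-q}\ \ (k\le N).
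\end{equation}
By \eqref{eq:dual} the differentials $dm_0,\dots,dm_q$ are independent on $\Omega$. So $\xi$ extends to a smooth field near $(a,x)$ that satisfies \eqref{eq:field} with $C_0=2B_1$ in place of $B_1$. These conditions are convex in $\xi$, and a partition of unity gives such a field on all of $\Omega$.

For $0\le t\le1$, as long as it exists, the trajectory starting at $H$ stays in the compact set
\[
\{H':\ \|H'-H\|\le C_0\sigma,\ \ |m_k(H')-m_k(H)|\le C_0\sigma\alpha^{k-q}\ (k\le N)\}.
\]
Choose $R_0$ with $C_0R_0<\min(K,M,\gamma/2)$. Then this set lies in $\Omega$, so the trajectory exists up to $t=1$. Its endpoint is the required $H'$.
\end{proof}

\section{The global geometry of the error set}\label{sec:geom}

The nodes of a reconstruction need not obey the first bound in \eqref{eq:class}. However, the remote spikes together contribute no more than the noise. The following lemma is proved in Appendix \ref{app:split}.

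\begin{lemma}\label{lem:split}
Let $F\in\Pd$ have its nodes in $[-1,1]$. Let its spikes be divided into groups $F_1,\dots,F_l$, with nodes of different groups at least $\theta$ apart, $0<\theta\le1$. Let $F'$ be any signal with $d$ nodes such that $|m_k(F')-m_k(F)|\le\e$ for $k\le 2d-1$. Then the spikes of $F'$ can be divided into possibly empty groups $F'_0,F'_1,\dots,F'_l$ so that the nodes of $F'_1,\dots,F'_l$ lie in $[-2,2]$ and
\[
|m_k(F'_0)|\le B_3\e,\qquad |m_k(F'_s)-m_k(F_s)|\le B_3\e\qquad(1\le s\le l,\ k\le2d-1),
\]
where $B_3$ depends only on $d$ and $\theta$.
\end{lemma}

\subsection{The case of one cluster}

\begin{theo}\label{thm:main}
For all $d\ge 2$ and $M,\gamma>0$ there are $R,C>0$ with the following property. Let $0\le q\le2d-1$, and let $F\in\Pd$ have $h\le1$, $\sum|a_j|\le M$, and a model signal $G$ with $\gamma_q(G)\ge\gamma$. Let $0<\e\le Rh'^{\,q}$. Then:
\begin{enumerate}[leftmargin=*]
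\item Every point of $\bar E_\e(F)$ is within $C\e h'^{-q}$ of $S_q(G)\cap\Pi_{C\e,1/h'}(G)$. In particular $\Delta_q(F,\e)\le C\e h'^{-q}$.
\item More generally, if $|\mu_k-m_k(G)|\le\e h'^{-k}$ for $k\le q$, then every point of $\Pi_{\e,1/h'}(G)$ is within $C\e h'^{-q}$ of $S_q(\mu)\cap\Pi_{C\e,1/h'}(G)$.
\end{enumerate}
\end{theo}

\begin{proof}
By \eqref{eq:box} it suffices to prove (2). Put $\alpha=1/h'\ge1$ and $\sigma=\e\alpha^q\le R$, and let $G'\in\Pi_{\e,\alpha}(G)$. Apply Lemma \ref{lem:split}, with $l=\theta=1$, to $\Psi_{0,\alpha}(G)$ and $\Psi_{0,\alpha}(G')$, and scale back. This divides the spikes of $G'$ into groups $H_0$ and $H$, where the nodes of $H$ lie in $[-2\alpha,2\alpha]$ and
\[
|m_k(H)-m_k(G)|\le B_3\sigma\alpha^{k-q},\qquad k\le2d-1.
\]
Let $R_0,C_0$ be the constants of Theorem \ref{thm:inv} for $N=2d-1$ and the parameters $(2,2M,\gamma/2)$. Put
\[
R=\min\Big(1,\ \frac{R_0}2,\ \frac{M}{B_3},\ \frac{\gamma}{2B_3}\Big).
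\]
Since $|m_k(G)|\le M$, we have $H\in\A_\alpha(2,2M,\gamma/2)$. The vector $v=\mu-PM_q(G')$ satisfies $|v_k|\le2\sigma\alpha^{k-q}$. Let $H'$ be given by Theorem \ref{thm:inv}, with $2\sigma$ in place of $\sigma$. Form $G''$ from $G'$ by replacing $H$ with $H'$ and leaving $H_0$ unchanged. Then
\[
PM_q(G'')=\mu,\qquad\|G''-G'\|\le2C_0\sigma,\qquad|m_k(G'')-m_k(G)|\le(2C_0+1)\e\alpha^k
\]
for $k\le2d-1$. So we may take $C=2C_0+1$.
\end{proof}

\begin{remark}
Statement (2) applies to the normalized noisy measurements $\mu$. The variety $S_q(\mu)$ computed from them passes within $C\e h'^{-q}$ of $G$ and of every point of $\bar E_\e(F)$. This holds even if the full noisy Prony system has no real solution.
\end{remark}

\begin{remark}
Suppose that $q\ge1$ and that only reconstructions with nodes in $[\kappa-K,\kappa+K]$ are admitted. Then Theorem \ref{thm:inv} applies directly to $H=G'$, with $N=q$. The bound $\dist(G',S_q(G))\le C\e h'^{-q}$ for $\e\le Rh'^{\,q}$ then uses only $q+1$ measurements. Its constants depend on $q,K,M,\gamma$, and not on $d$.
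\end{remark}

\subsection{The case of several clusters}

At the present noise levels a reconstruction may move nodes from one cluster to another, and the statement allows for this.

\begin{theo}\label{thm:several}
Let $F$ and its groups $F_1,\dots,F_l$ be as in Lemma \ref{lem:split}, with $\sum|a_j|\le M$. Suppose that $F_s$ has $d_s$ nodes, all in $[\kappa_s-h_s,\kappa_s+h_s]$, where $|\kappa_s|\le1$ and $0<h_s\le1$. Put $G_s=\Psi_{\kappa_s,h_s}(F_s)$, and let $0\le q_s\le2d_s-1$ satisfy $\gamma_{q_s}(G_s)\ge\gamma>0$. There are $R,C>0$, depending only on $d,\theta,M,\gamma$, such that for $0<\e\le R\min_sh_s^{q_s}$ the following holds.

The spikes of each $F'\in E_\e(F)$ can be divided into groups $\tilde F_1,\dots,\tilde F_l$, with $n_1,\dots,n_l$ nodes, so that
\[
\dist\big(\Psi_{\kappa_s,h_s}(\tilde F_s),\,S^{n_s}_{q_s}(G_s)\big)\le C\e h_s^{-q_s},\qquad s=1,\dots,l.
\]
If $q_s\ge2d_s-2$ for all $s$, then $n_s=d_s$ for all $s$.
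\end{theo}

\begin{proof}
Take the groups $F'_s$ of Lemma \ref{lem:split}. Let $\tilde F_1$ be the union of $F'_0$ and $F'_1$, and let $\tilde F_s=F'_s$ for $s>1$. Put $\alpha_s=2/h_s$ and $H_s=\Psi_{\kappa_s,h_s}(F'_s)$. The nodes of $H_s$ lie in $[-2\alpha_s,2\alpha_s]$, and the binomial formula gives $|m_k(H_s)-m_k(G_s)|\le B_3\e\alpha_s^k$. For small $R$, therefore, $H_s\in\A_{\alpha_s}(2,2M,\gamma/2)$, with $q=q_s$ and $N=2d-1$. Likewise
\[
v=PM_{q_s}(G_s)-PM_{q_s}(\Psi_{\kappa_s,h_s}(\tilde F_s))
\]
satisfies $|v_k|\le2B_3\e\alpha_s^k$. Theorem \ref{thm:inv}, applied to $H_s$ and $v$ with $\sigma=2B_3\e\alpha_s^{q_s}\le4^dB_3R$, gives the estimate.

If $q_s\ge2d_s-2$, a point of $S^{n_s}_{q_s}(G_s)$ has the same Hankel matrix $(m_{i+j})_{0\le i,j<d_s}$ as $G_s$. This matrix is nonsingular, so $n_s\ge d_s$. The last claim follows from $\sum n_s=\sum d_s$.
\end{proof}

\section{Worst case distance to the Prony varieties}\label{sec:worst}

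We first show that the width in Theorem \ref{thm:main} has the right order throughout its range.

\begin{theo}\label{thm:lower}
Under the assumptions of Theorem \ref{thm:main}, $\Delta_q(F,\e)\ge c\,\e'h^{-q}$, where $c>0$ depends only on $d,M,\gamma$.
\end{theo}

\begin{proof}
Keep $R$ and $C_0$ from the proof of Theorem \ref{thm:main}. Apply Theorem \ref{thm:inv} to $G$, with $\alpha=1/h$, $\sigma=\e'h^{-q}/(2C_0)$ and $v=(0,\dots,0,\sigma)$. We get $G^*\in\Pi_{\e'/2,1/h}(G)$ with $\|G^*-G\|\le1/2$ and $m_q(G^*)=m_q(G)+\sigma$. On the unit ball about $G$ the function $m_q$ has a Lipschitz constant $\Lambda=\Lambda(d,M)\ge1$. Hence
\[
\dist(G^*,S_q(G))\ge\min(1/2,\sigma/\Lambda)=\sigma/\Lambda .
\]
Reordering the spikes of $G^*$ does not change this distance. After reordering, $G^*$ is a limit of points of $\Pi_{\e',1/h}(G)\cap\Pd$, and \eqref{eq:box} completes the proof.
\end{proof}

Next we show that the bound on $\e$ cannot be relaxed and that nondegeneracy cannot be dropped.

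\begin{theo}\label{thm:sharp}
Consider signals $F$ with $\kappa=0$ and $h\le1$. Below, $A$ depends only on the model signal of $F$.
\begin{enumerate}[leftmargin=*]
\item For each $2\le q\le2d-1$ there is a nonempty open set $\mathcal U\subset\Pd$, invariant under all $\Psi_{\kappa,h}$, such that $\Delta_q(F,\e)=\infty$ for $F\in\mathcal U$ and $\e\ge Ah^q$. For even $q$ one can take for $\mathcal U$ the set of all positive signals.
\item For each $d\ge3$ there is a model signal $G\in\Pd$ such that $\Delta_{2d-2}(F,\e)=\infty$ whenever $F$ has the model signal $G$ and $\e\ge Ah^{2d-1}$.
\end{enumerate}
\end{theo}

\begin{proof}
Call $G\in\Pd$ \emph{$(q,l)$-unstable} if there are $G_t\in\Pd$ such that, as $t\to0^+$, each moment of $G_t$ converges, $m_k(G_t)\to m_k(G)$ for $k<l$, and $\dist(G_t,S_q(G))\to\infty$. This property is invariant under all $\Psi_{\kappa,h}$. If the model signal $G$ of $F$ has it, put
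\[
A=1+\max_{k\le2d-1}\big|\lim m_k(G_t)-m_k(G)\big|.
\]
For $\e\ge Ah^l$, \eqref{eq:box} shows that $G_t\in\bar E_\e(F)$ for small $t$, so $\Delta_q(F,\e)=\infty$. It remains to exhibit unstable signals.

\smallskip
\emph{Statement (1).} Put $r=\lfloor q/2\rfloor$, so that $1\le r\le d-1$. For distinct real $y_i$, positive $b_i$ and real $\beta$, consider the functional
\begin{equation}\label{eq:T}
T(f)=\sum_{i=1}^rb_if(y_i)+\beta f'(y_1).
\end{equation}
It is the limit of the signals $G_t$ defined by
\[
\la G_t,f\ra=\sum_{i=1}^rb_if(y_i)+\frac1t\sum_{j=1}^{d-r}\big(f(y_1)-f(y_1-ts_j)\big),\qquad s_j=\frac\beta{d-r}+jt .
\]
For small $t$ these belong to $\Pd$ after reordering, and have $d-r$ amplitudes equal to $-1/t$.

Suppose that $G$ agrees with $T$ on polynomials of degree less than $q$, but is not $(q,q)$-unstable. Then, along a sequence $t\to0$, there are $H_t=(a,x)\in S_q(G)$ at bounded distance from $G_t$. So $a_j\to-\infty$ for $j$ in a set $I$ of $d-r$ indices. Let $W_t=\prod_{j\notin I}(x-x_j)$, a monic polynomial of degree $r$. For small $t$,
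\begin{equation}\label{eq:neg}
\la G,W_t^2\ra=\la H_t,W_t^2\ra=-\sum_{j\in I}|a_j|W_t(x_j)^2\le0 .
\end{equation}

Let $q=2r$ and let $G$ be positive. Its $r$-point Gauss quadrature has the form \eqref{eq:T} with $\beta=0$, and agrees with $G$ in degrees less than $q$. As $G$ has more than $r$ nodes, \eqref{eq:neg} is impossible. So $G$ is $(q,q)$-unstable.

Now let $q=2r+1$. The map $(b,y,\beta)\mapsto(T(x^k))_{k\le2r}$ is a local diffeomorphism where $\beta\ne0$. Indeed, a polynomial annihilated by all partial derivatives of $T$ has a triple root at $y_1$ and double roots at the other $y_i$, so it vanishes if its degree is at most $2r$. Taking $\beta\neq0$ small, we find an open ball $O\subset\R^{2r+1}$ in the image of this map on which the matrix $(\mu_{i+j})_{0\le i,j<r}$ is uniformly positive definite.

Suppose that $PM_{2r}(G)\in O$ and that $G$ is not $(q,q)$-unstable. In this paragraph all bounds depend only on $O$. By positive definiteness, \eqref{eq:neg} bounds the coefficients of $W_t$, and hence also the sum in \eqref{eq:neg}. Thus $|W_t(x_j)|\le1$ for $j\in I$ and small $t$, which bounds these nodes. Consequently
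\[
\la G,xW_t^2\ra=\sum_{j\in I}a_jx_jW_t(x_j)^2
\]
is bounded. Since $xW_t^2$ is monic of degree $q$, we get $|m_q(G)|\le\Lambda$ for some $\Lambda=\Lambda(O)$.

Hence all signals in the open set $\{G\in\Pd:PM_{2r}(G)\in O,\ |m_q(G)|>\Lambda\}$ are $(q,q)$-unstable. To see that this set is nonempty, take $\mu\in O$. By Gauss quadrature there is a positive signal $G_0$ with $r$ distinct nodes and moments $\mu_0,\dots,\mu_{2r-1}$. Changing $\mu_{2r}$ slightly, we may assume that $u=\mu_{2r}-m_{2r}(G_0)\ne0$. As $y\to\infty$, the moments of $G_0+uy^{-2r}\delta(x-y)$ of orders up to $2r$ tend to $\mu$, and its moment of order $q$ is unbounded. Fix a large $y$ and add $d-r-1$ very small spikes. Finally, let $\mathcal U$ be the union of the images of our open set under all $\Psi_{\kappa,h}$.

\smallskip
\emph{Statement (2).} For distinct nonzero real $x_1,\dots,x_d$ put
\[
Q(x)=\prod_j(x-x_j),\qquad Q^*(u)=\prod_j(1-x_ju).
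\]
Choose the $x_j$ so that $Q^*$ is not of the form $1+\beta(W^2-W(0)^2)$ with $\beta$ real and $W$ real and monic. For odd $d$ this is automatic. For even $d\ge4$ it is possible, because the excluded family has only $d/2+1<d$ parameters.

Let $G$ have these nodes and the amplitudes $1/(x_j^dQ'(x_j))$. For $\deg f\le2d-2$ the residues of $f/(x^dQ)$ sum to zero, so
\begin{equation}\label{eq:res}
\la G,f\ra=-\operatorname{Res}_{x=0}\frac{f(x)}{x^dQ(x)} .
\end{equation}
Define $G_t$, with nodes $t,2t,\dots,dt$, by
\[
\la G_t,f\ra=-\sum_{j=1}^d\operatorname{Res}_{x=jt}\frac{f(x)}{Q(x)\prod_{k=1}^d(x-kt)} .
\]
For every polynomial $f$ this tends to the right side of \eqref{eq:res}, and all amplitudes of $G_t$ are of order $t^{1-d}$. Suppose that $G$ is not $(2d-2,2d-1)$-unstable. Then, along a sequence $t\to0$, there are $H_t\in S_{2d-2}(G)$ whose nodes converge and whose amplitudes all tend to infinity in modulus.

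The $d\times d$ Hankel matrix of $G$ is nonsingular. This has two consequences. First, $H_t$ has $d$ distinct nodes. Second, the polynomials $V$ of degree at most $d$ with $\la G,x^kV\ra=0$ for $k\le d-2$ form a plane. This plane contains $Q$, it contains $x^d$ by \eqref{eq:res}, and it contains the monic polynomial $Q_t$ whose roots are the nodes of $H_t$. Therefore
\[
Q_t=(1-\lambda_t)x^d+\lambda_tQ,\qquad\lambda_t\ne0,\qquad\lambda_t\to\lambda\in\R.
\]
The reciprocals of the nodes of $H_t$ are $d\ge3$ distinct real solutions of $Q^*(u)=1-1/\lambda_t$. A nonconstant real polynomial takes each value of large modulus at most twice on $\R$, so $\lambda\ne0$.

If a node of $H_t$ converged to a simple root of $\lim Q_t$, its Lagrange polynomial $\ell_t$ would be bounded, and so would its amplitude $\la H_t,\ell_t\ra=\la G,\ell_t\ra$. Hence all roots of $Q^*-1+1/\lambda$ are multiple. They are real, and they are exactly double, because the critical points of $Q^*$ are simple by Rolle's theorem. So $Q^*$ has the excluded form, a contradiction. The model signal of $G$ has the required property.
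\end{proof}

\appendix

\section{Division by the derivative}\label{app:div}

\begin{proof}[Proof of Lemma \ref{lem:div}]
Let $Z$ be the set of zeros of $pp'$; it has at most $2N-1$ points. Consider the union of the open discs of radius $2\rho$ about these points. Let $U$ be the union of those of its components that meet $X$, and let $\Gamma=\partial U$.

The contour $\Gamma$ consists of finitely many circular arcs, of total length at most $8\pi N\rho$. It is at distance at least $2\rho$ from $Z$ and at least $\rho$ from $X$. Each component of $U$ has diameter at most $8N\rho$, and contains both a real point and a root of $p$.

Let $\zeta\in\Gamma$. By the above, $|g(\zeta)|\ge b\rho$, and some root $z$ of $p$ satisfies $|\zeta-z|\le8N\rho$. Comparing the linear factors of $p'$ one at a time, we get $|p'|\le(1+4N)^{N}|p'(\zeta)|$ on the segment $[z,\zeta]$. Integration along this segment gives
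\[
|p(\zeta)|\le8N\rho\,(1+4N)^N|p'(\zeta)|.
\]
So the rational function $\phi=f/p'=p/(gp')$ satisfies
\[
|\phi|\le B:=8N(1+4N)^N/b\qquad\text{on }\Gamma .
\]

Let $\psi$ be the sum of the principal parts of $\phi$ at its poles in $U$. Then $e=p'\psi$ is a polynomial of degree at most $N$, the function $\phi-\psi$ is holomorphic near $\bar U$, and $f-e=p'(\phi-\psi)$. By the residue theorem,
\[
\frac1{2\pi i}\int_\Gamma\frac{\phi(\zeta)\,d\zeta}{\zeta-x}=
\begin{cases}(\phi-\psi)(x),&x\in U,\\ -\psi(x),&x\notin\bar U.\end{cases}
\]
For $x\in X$ this gives $|(\phi-\psi)(x)|\le4NB$, which is the first estimate.

For the second, let $t\ge1$. As $Z$ has fewer than $2N$ points, there is $t'\in[t,2t]$ such that the circle $|x|=t'$ is at distance at least $1/(4N)$ from $Z$. It is then at distance at least $1/(8N)$ from $\bar U$. On this circle
\[
|\psi|\le32N^2B\rho,\qquad|p'|\le N2^N\|p\|_t .
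\]
Cauchy's inequalities for the coefficients of $e$ now give $\|e\|_t\le32(N+1)N^32^NB\rho\|p\|_t$.
\end{proof}

\section{Separation of clusters}\label{app:split}

\begin{proof}[Proof of Lemma \ref{lem:split}]
Put $\tau=\theta/(2d+2)$. Consider the $d$ distances from the nodes of $F'$ to the set of nodes of $F$. One of the intervals $(i\tau,(i+1)\tau]$, $i=0,\dots,d$, contains none of them. Fix such an $i$. For $s\ge1$ let $F'_s$ consist of the spikes of $F'$ within $i\tau$ of a node of $F_s$, and let $F'_0$ consist of the rest.

Fix $s\ge1$. List the $2d$ nodes of $F$ and $F'$ with repetitions. Let $Y$ be the sublist belonging to $F_s$ and $F'_s$, and let $Y'$ be its complement. If $Y'$ is empty there is nothing to prove. Otherwise, for $y\in Y$ and $y'\in Y'$ we have $|y|\le2$ and $|y-y'|\ge\tau$, whence
\begin{equation}\label{eq:chord}
\frac{|y-y'|}{\sqrt{1+y^2}\sqrt{1+y'^2}}\ge\frac{|y-y'|}{3(3+|y-y'|)}\ge\frac\tau{12}.
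\end{equation}

Put $Q_Y(x)=\prod_{y\in Y}(x-y)/\sqrt{1+y^2}$, and define $Q_{Y'}$ in the same way. Consider the linear map
\[
(U,V)\mapsto UQ_Y+VQ_{Y'},\qquad\deg U<|Y'|,\quad\deg V<|Y|,
\]
into the polynomials of degree at most $2d-1$. Its $2d\times2d$ matrix has entries of modulus at most $2^d$. Its determinant is, up to sign, the resultant of $Q_Y$ and $Q_{Y'}$. The modulus of the resultant is the product of the left sides of \eqref{eq:chord}, so it is at least $(\tau/12)^{d^2}$.

By Cramer's rule, each $x^k$ with $k\le2d-1$ can be written as $UQ_Y+VQ_{Y'}$ with $\|VQ_{Y'}\|_1\le B$, where $B=B(d,\theta)\geq 1$. The polynomial $VQ_{Y'}$ equals $x^k$ on $Y$ and vanishes on $Y'$. Therefore
\[
|m_k(F'_s)-m_k(F_s)|=|\la F',VQ_{Y'}\ra-\la F,VQ_{Y'}\ra|\le B\e .
\]
Summing over $s$ and using $|m_k(F')-m_k(F)|\le\e$, we get $|m_k(F'_0)|\le(dB+1)\e$.
\end{proof}

\begin{thebibliography}{99}

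\bibitem{AGY} A.~Akinshin, G.~Goldman, and Y.~Yomdin. Geometry of error amplification in solving the Prony system with near-colliding nodes. \emph{Math. Comp.} 90 (2021), 267--302. arXiv:1701.04058.

\bibitem{BDGY} D.~Batenkov, B.~Diederichs, G.~Goldman, and Y.~Yomdin. The spectral properties of Vandermonde matrices with clustered nodes. arXiv:1909.01927.

\bibitem{BGSY} D.~Batenkov, G.~Goldman, Y.~Salman, and Y.~Yomdin. Algebraic geometry of error amplification: the Prony leaves. arXiv:1702.05338.

\bibitem{BGY} D.~Batenkov, G.~Goldman, and Y.~Yomdin. Super-resolution of near-colliding point sources. \emph{Inf. Inference} 10 (2021), 515--572.

\bibitem{GSY} G.~Goldman, Y.~Salman, and Y.~Yomdin. Geometry and singularities of Prony varieties. arXiv:1806.02204.

\bibitem{HL} W.~Huang and P.~Liu. Stability analysis of single- and multi-snapshot ESPRIT. arXiv:2611.13633.

\bibitem{KDB} R.~Katz, N.~Diab, and D.~Batenkov. On the accuracy of Prony's method for recovery of exponential sums with closely spaced exponents. arXiv:2302.05883.

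\bibitem{KOS} K.~Kurdyka, P.~Orro, and S.~Simon. Semialgebraic Sard theorem for generalized critical values. \emph{J. Differential Geom.} 56 (2000), 67--92.

\bibitem{LS} H.~Lee and B.~Sturmfels. Duality of multiple root loci. \emph{J. Algebra} 446 (2016), 499--526.

\bibitem{Oed} L.~Oeding. Hyperdeterminants of polynomials. \emph{Adv. Math.} 231 (2012), 1308--1326.

\bibitem{Rab} P.~J. Rabier. Ehresmann fibrations and Palais--Smale conditions for morphisms of Finsler manifolds. \emph{Ann. of Math.} 146 (1997), 647--691.

\bibitem{WY} Y.~Wu and P.~Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. \emph{Ann. Statist.} 48 (2020), 1981--2007.

\end{thebibliography}

\end{document}
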